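# A 1.48-Approximation Algorithm for the One-Warehouse Multiretailer Problem with Monotone Holding Costs

Claude

*Autonomous unpublished manuscript*

In the *one-warehouse multiretailer* (OWMR) problem, a warehouse and its retailers coordinate their orders to meet known demands over a finite horizon. We consider the uncapacitated model without back orders, with time-dependent warehouse ordering costs, stationary retailer ordering costs, and monotone holding costs. Levi, Roundy, Shmoys, and Sviridenko gave a 1.8-approximation algorithm for this model. The guarantee was later lowered to 1.791 for the special case of the *joint replenishment problem* (JRP). We give a deterministic 1.48-approximation algorithm for both problems. Our assumptions on the holding costs are weaker than those of Levi et al.; in particular, the Monge property is not needed. The algorithm rounds a strengthened linear program, and its running time is a polynomial of very high degree.

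*Key words:* deterministic inventory theory; approximation algorithms; randomized rounding

## 1. Introduction

When several retailers are supplied through one warehouse, the order dates that suit one retailer need not suit the others, and every additional warehouse order is costly. The OWMR problem is the basic deterministic model of this conflict.

There are $N$ retailers and $T$ periods, and retailer $i$ faces a demand $d_{it}\ge0$ in period $t$. A warehouse order in period $r$ costs $K^0_r\ge0$, and an order of retailer $i$ costs $K^i\ge0$, whatever the quantity. A unit of $d_{it}$ must enter the warehouse in some period $r$ and move to the retailer in some period $s$, where $r\le s\le t$. It then incurs a holding cost $h^{it}_{rs}$. We seek a solution of minimum total cost, and denote this cost by $opt$. The JRP is the case in which the warehouse keeps no stock.

Arkin et al. (1989) proved that the JRP is NP-hard. Nonner and Souza (2009) proved that it is APX-hard even in the *deadline* case, where every holding cost is zero or infinite. Levi et al. (2006) gave a primal-dual 2-approximation for the JRP, and Levi et al. (2008) obtained a guarantee of 1.8 for the OWMR problem by linear programming (LP) rounding. Gayon et al. (2017) gave fast combinatorial 2-approximations that extend to other cost structures.

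As far as we know, the published improvements on 1.8 concern only special cases. Bienkowski et al. (2014) obtained 1.791 for the JRP, which is also the latest bound in the recent account of Dentes and Lu (2026). For the deadline case, Nonner and Souza (2009) obtained $5/3$ and Bienkowski et al. (2015) obtained 1.574.

Our main result, Theorem 3, is a deterministic 1.48-approximation algorithm for the OWMR problem under the three holding-cost properties of §2. These properties hold throughout the model of Levi et al. (2008), so the result improves the guarantees 1.8, 1.791, and 1.574.

We cut the horizon into blocks, use an LP that describes the warehouse orders of each block jointly, and round the blocks independently. Algorithm 1 samples the warehouse orders of a block from the LP. It is cheap for the warehouse, but a retailer must place extra orders to connect consecutive blocks. Algorithm 2 spaces warehouse orders evenly and more densely, which is cheaper for the retailers. Algorithm 2 pays a surcharge in blocks where a retailer is very likely to order, and we show that Algorithm 1 has a matching saving in those blocks.

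Several ingredients come from earlier work. The random shift, the two-phase rounding, and the balancing of two algorithms are from Levi et al. (2008). Measuring a retailer's progress by its cumulative fractional orders, and bounding the progress lost at each order, follows Nonner and Souza (2009) and Bienkowski et al. (2015). Our comparison of holding costs through tail probabilities is in the spirit of the shipping pace of Bienkowski et al. (2014). The partition into blocks is an instance of the shifting technique (Hochbaum and Maass 1985), and Federgruen and Tzur (1999) used time partitioning for the OWMR problem. The LP combines the shortest-path view of lot sizing (Wagner and Whitin 1958) with disjunctive programming (Balas 1998).

Section 2 states the assumptions, and §3 presents the LP. Section 4 analyzes and combines the two algorithms, and §5 lists open questions. Two elementary estimates are proved in the appendix.

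## 2. The Holding-Cost Structure

We assume that the instance has a solution of finite cost and that each retailer $i$ satisfies the following properties.

*Property 1: Nonnegativity.* Each $h^{it}_{rs}$ lies in $[0,\infty]$.

*Property 2: Monotonicity.* We have $h^{it}_{r's}\le h^{it}_{rs}$ for $r\le r'\le s\le t$, and $h^{it}_{r'r'}\le h^{it}_{rs}$ for $r\le s\le r'\le t$.

*Property 3: A common best shipping date.* For all $r\le s$, some period $\hat s\in[r,s]$ minimizes $h^{it}_{rs'}$ over $s'\in[r,s]$ simultaneously for all $t\ge s$.

Levi et al. (2008) assume that $h^{it}_{rs}$ is nonincreasing in $r$ and that each retailer has one of two types. For a *W-retailer*, $h^{it}_{rs}$ is nonincreasing in $s$ and satisfies a Monge inequality. For a *J-retailer*, $h^{it}_{rs}$ is nondecreasing in $s$ and $h^{it}_{rr}$ is nonincreasing in $r$. Both types satisfy Properties 1–3, with $\hat s=s$ and $\hat s=r$, respectively. So do the traditional additive holding costs with arbitrary nonnegative time-dependent rates, because there $h^{it}_{rs}-h^{it}_{rs'}$ does not depend on $t$.

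Define $H^{it}(r,s)=d_{it}\min_{r\le s'\le s}h^{it}_{rs'}$, where $0\cdot\infty=0$.

**Lemma 1.** *If $r\le r'$ and $s\le s'$, then $H^{it}(r',s')\le H^{it}(r,s)$ whenever both are defined.*

*Proof.* Monotonicity in $s$ is clear. Let $r\le r'\le s$, and let $\hat s$ attain the minimum for $(r,s)$. By Property 2, the pair $(r',\max\{r',\hat s\})$ costs no more than $(r,\hat s)$. This gives monotonicity in $r$. ∎

We work with the costs $H$, which cannot increase the optimum. By Lemma 1, once the order periods are fixed, it is best to serve each demand from the latest retailer order, and each retailer order from the latest warehouse order. We always do so. Moving each retailer order from $s$ to $\hat s$ then gives a solution of the original instance at no greater cost.

It is convenient to make all costs finite. Ordering everywhere in every period has finite cost by Property 2, and we let $M$ exceed twice this cost. Truncate all values of $H$ at $M$. Add a period 0 with no demand and a free warehouse order, and put $H^{it}(0,s)=M$ if $d_{it}>0$ and $H^{it}(0,s)=0$ otherwise. Lemma 1 remains true, and a solution of cost at most $1.48\,opt$ never pays $M$.

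A *plan* for retailer $i$ is a sequence of pairs $(r,s)$ with $r\le s$. It starts with $(0,0)$, and along it $r$ is nondecreasing and $s$ is increasing. Each pair after the first is an *order* and costs $K^i$. The *current pair* in period $t$ is the last pair with $s\le t$, and the plan pays $H^{it}$ of that pair.

## 3. A Linear Program

The plans of retailer $i$ are the paths from $(0,0)$ to a sink in an acyclic network whose other nodes are the pairs. For $r\le r'$ and $s<s'$ there is an arc from $(r,s)$ to $(r',s')$ of cost $K^i+\sum_{s\le t<s'}H^{it}(r,s)$. The arc from $(r,s)$ to the sink costs $\sum_{t\ge s}H^{it}(r,s)$.

Let $Q$ be the polytope of all $(x,y)$ such that $y\in[0,1]^T$, each $x^i$ is a unit flow in the network of retailer $i$, and
$$\sum_{r'<r}\ \sum_{s',s}x^i_{(r',s'),(r,s)}\le y_r,\qquad i=1,\dots,N,\quad r=1,\dots,T.\tag{1}$$
Thus a plan drawn from a path decomposition of $x^i$ uses warehouse period $r$ with probability at most $y_r$.

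Fix $\delta=10^{-4}$. For each interval $I\subseteq\{1,\dots,T\}$, we define the following *pieces* of $Q$.

- For each $C\subseteq I$ with $|C|\le\delta^{-2}$, piece $C$ consists of the points with $y_r=1$ on $C$ and $y_r=0$ on $I\setminus C$.
- Piece $*$ consists of the points with $\sum_{r\in I}y_r\ge\delta^{-2}$.

Let $Q_I$ be the convex hull of the union of these pieces. Our relaxation is
$$\text{minimize}\quad\sum_rK^0_ry_r+\sum_i\operatorname{cost}(x^i)\qquad\text{subject to}\quad(x,y)\in Q_I\ \text{ for every interval }I.\tag{P}$$

**Lemma 2.** *The value of* (P) *is at most $opt$. In polynomial time one can compute an optimal solution and, for each $I$, write it as a convex combination of one point from each nonempty piece.*

*Proof.* An integer solution lies in some piece for every $I$, which proves the first claim.

The convex hull of a union of polytopes $\{z:A^lz\ge b^l\}$, whose systems include bounds on all variables, consists of the sums $\sum_lz^l$ with $A^lz^l\ge\lambda_lb^l$, $\lambda\ge0$, and $\sum_l\lambda_l=1$ (Balas 1998). Using this description for each $I$ gives an LP of size $N\,T^{O(\delta^{-2})}$. Its variables supply the required combinations. ∎

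Fix an optimal solution $(\hat x,\hat y)$. Let $Z_0$ be its warehouse cost and $Z_i$ the cost of $\hat x^i$. We write $\hat y(r,s]=\sum_{r<r'\le s}\hat y_{r'}$ and $z_+=\max\{z,0\}$.

### 3.1. Blocks and Visits

The *shift* with step $c$ and offset $\theta$ selects each period $r\ge1$ for which the interval $\big(\hat y(0,r-1],\,\hat y(0,r]\big]$ meets $\theta+c\mathbb Z$. There are at most $T+1$ possible outcomes. If $\theta$ is uniform on $[0,c)$, then $r$ is selected with probability at most $\hat y_r/c$.

Take the step $1/\delta$ and the outcome of least warehouse cost, which is at most $\delta Z_0$. Let $0=b_1<\dots<b_n$ be period 0 together with the selected periods, and put $b_{n+1}=T+1$. *Block* $j$ consists of the periods in $[b_j,b_{j+1})$. Both of our algorithms place a warehouse order in every period $b_j$.

The interior $I_j=(b_j,b_{j+1})$ has $\hat y$-weight at most $1/\delta$. Let $\lambda_j(C)$ and $\lambda_j(*)$ be the coefficients given by Lemma 2 for $I_j$; if $I_j$ is empty, put $\lambda_j(\emptyset)=1$. Every point of piece $*$ has weight at least $\delta^{-2}$ on $I_j$, so
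$$\lambda_j(*)\le\delta.\tag{2}$$

From now on we fix a retailer $i$ and write $K=K^i$ and $H^t=H^{it}$. For block $j$, consider the following experiment.

1. Draw a piece according to $\lambda_j$.
2. Draw a plan from a path decomposition of the retailer's flow at the point chosen in that piece.
3. Replace each pair $(r,s)$ of the plan by $(\max\{r,b_k\},s)$, where $k$ is the block containing $s$.

By Lemma 1, the last step does not increase the cost. The *visit* $V_j$ is the possibly empty sequence of orders of the resulting plan that lie in block $j$. If piece $C$ was drawn, then $V_j$ uses only the warehouse periods in $C\cup\{b_j\}$.

In the experiment of every block, the plan drawn in the second step uses each arc with the probability given by $\hat x^i$. Hence the following quantities depend only on $\hat x^i$:

- $p_j$, the probability that $V_j$ is nonempty;
- $m_j\ge p_j$, the expected number of orders in $V_j$;
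- $F(t)$, the expected number of visits that begin by period $t$;
- $Y(t)$, the expected number of orders placed by period $t$.

If $\mathcal H$ denotes the holding cost of $\hat x^i$, then $Z_i=K\sum_{j=1}^nm_j+\mathcal H$.

### 3.2. Structural Properties of the Visits

Put $\pi_j=p_1+\dots+p_j$ and associate block $j$ with the interval $(\pi_{j-1},\pi_j]$. We regard the initial pair $(0,0)$ as the visit $V_0$ to an empty block 0 that precedes all periods, with $p_0=1$, $\pi_{-1}=-1$, and $\pi_0=0$. This visit is not counted in $F$.

A *rank* of a random variable $X$ is a uniform variable $U$ on $(0,1)$ of which $X$ is a nondecreasing function. It is obtained by taking the quantile of $X$ and breaking ties at random. The following fact is immediate, for any $\beta>0$:
$$\text{if }\Pr(X\le v+z)\le\beta z\text{ for all }z\ge0,\text{ then }X\ge v+U/\beta\text{ almost surely.}\tag{3}$$

The next lemma gives each nonempty visit an arrival label $A_j$ and a departure label $D_j$. Any event involving these labels is understood to require that $V_j$ be nonempty.

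**Lemma 3.** *There are labels $A_j$ $(j\ge1)$ and $D_j$ $(j\ge0)$, each uniform on $(0,p_j]$ given that $V_j$ is nonempty, with the following properties. For a period $t$ in block $k$, put $a=F(t)-\pi_{k-1}\in[0,p_k]$.*

(i) *The visit $V_k$ begins by period $t$ if and only if $A_k\le a$.*

(ii) *Let $\nu_t$ be the measure on pairs $\sigma$ given by*
$$\nu_t(\sigma)=\Pr(A_k\le a,\ \sigma\text{ is current in }V_k\text{ at }t)+\sum_{j<k}\Pr\big(\pi_{j-1}+D_j>F(t)-1,\ V_j\text{ ends with }\sigma\big).$$
*Then $\sum_t\sum_\sigma\nu_t(\sigma)H^t(\sigma)\le\mathcal H$.*

*Proof.* Given that $V_j$ is nonempty, let $A_j$ be $p_j$ times a rank of its first order period. This gives (i).

A plan has the *link* $(j,\sigma,s)$ if its visit to block $j$ ends with $\sigma$ and its next order is in period $s$, where $s=T+1$ if there is none. The cost of the link is the sum of $H^t(\sigma)$ over the periods $t<s$ that follow block $j$. Weight each link by its probability. The weighted cost of the links, plus the expected cost of the demands served by the visit to their own block, is at most $\mathcal H$.

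Consider all nonnegative weightings of links, with $s$ after block $j$, that have the same $(j,\sigma)$-marginals, the same $s$-marginals, and no greater cost. Choose one that maximizes the weighted sum of $js$. Suppose it gives positive weight to $(j,\sigma,s)$ and $(j',\sigma',s')$ with $j<j'$ and $s>s'$. Exchanging $s$ and $s'$ on a small weight increases that sum. It changes the cost by a positive multiple of $\sum_{s'\le t<s}(H^t(\sigma')-H^t(\sigma))$, which is nonpositive by Lemma 1. This contradicts the choice of the weighting.

Lay the links along $(-1,\pi_n]$ with lengths equal to their weights, sorted by $j$ and then by $s$. The links of block $j$ fill $(\pi_{j-1},\pi_j]$, and $s$ is nondecreasing along the whole interval. The links with $s\le t$ have total weight $F(t)$, so $s>t$ exactly at the positions beyond $F(t)-1$.

If $V_j$ ends with $\sigma$, choose $\pi_{j-1}+D_j$ uniformly among the positions of the links $(j,\sigma,\cdot)$. Then the second term of $\nu_t$ accounts for the cost of the links, and the first term accounts for the remaining demands. ∎

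## 4. The Rounding Algorithms

Each algorithm first chooses the warehouse orders, independently in the different blocks. To bound the remaining cost we exhibit a *sequential policy* for each retailer. This is a randomized rule that chooses the retailer's orders in block $j$ knowing only the warehouse orders in blocks $1,\dots,j$. The policies are needed only for the analysis, because §4.3 replaces them by dynamic programming. If a policy lists several orders in one period, we pay for each of them.

Throughout, let
$$\beta=\tfrac85,\qquad e(p)=\tfrac9{10}\big(p-\tfrac79\big)_+^2,\qquad P(p)=\beta p-1-e(p)\qquad(0\le p\le1).$$
Note that $e(1)=2/45$ and $0\le e'\le2/5$. Hence $P$ is increasing, and $P(p)\ge\frac65(p-\frac58)$ for $p\ge5/8$.

### 4.1. The Block Sampling Algorithm

In block $j$, *Algorithm* 1 draws a set $C$ with probability $\lambda_j(C)/(1-\lambda_j(*))$ and places warehouse orders in $C\cup\{b_j\}$.

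We first study an ideal setting. In each block $j$, independently, the retailer receives an *offer* $(V_j,A_j,D_j)$ distributed as in Lemma 3. It can always *accept* a nonempty offer, that is, place the orders of $V_j$. Offers that come from piece $*$ are dealt with in Theorem 1.

**The Ideal Policy.** The retailer keeps a *mark* $X_k\le\pi_k$, starting from $X_0=D_0-1$. On entering block $k$, its *slack* is $S=X_{k-1}+1-\pi_{k-1}$. Let $U$ be a rank of $X_{k-1}$. The retailer is *active* if $U\le\beta p_k$. An inactive retailer does nothing, and an active one proceeds as follows.

1. If the offer is nonempty and $A_k\le S$, it accepts. Otherwise it places the *fallback order* $(b_k,b_k)$.
2. If $p_k>5/8$, it may also accept after a fallback order. Among the outcomes with a fallback order and a nonempty offer, it accepts in those with the largest values of $D_k$, up to a total probability of $P(p_k)$. If these outcomes have smaller total probability, it accepts in all of them.

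The new mark $X_k$ is $\pi_{k-1}+D_k$ if the offer is accepted, $\pi_{k-1}$ if only a fallback order is placed, and $X_{k-1}$ if the retailer is inactive.

The fallback order and the first order of an accepted visit together have expected number at most $\beta p_k-e(p_k)$. The other orders of $V_k$ have expected number $m_k-p_k$. Thus the expected number of orders in block $k$ is at most
$$\beta p_k-e(p_k)+(m_k-p_k).\tag{4}$$

It remains to show that so few orders keep the mark from falling far behind. For $0\le x\le p_j$ and $\alpha\ge0$, define
$$R_j(x)=\Pr(\text{offer }j\text{ is accepted and }D_j>p_j-x),\qquad\Gamma_k(\alpha)=\Pr(X_k\le\pi_k-\alpha),$$
with $R_0(x)=x$. We have $\Pr(X_j\le\pi_j-x)=1-R_j(x)$. Each later block $l$ moves the lowest $\min\{1,\beta p_l\}$ of the probability mass to positions at least $\pi_{l-1}$, and leaves the rest in place. Therefore
$$\Gamma_k(\tau+x)=\big(1-\beta\tau-R_j(x)\big)_+\qquad\text{for }j\le k,\quad\tau=\pi_k-\pi_j,\quad0<x\le p_j.\tag{5}$$

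We shall prove the following bounds, in which $p=p_j$ and $0\le x\le p$:
$$x-\tfrac35(1-p)\le R_j(x)\le x,\tag{6}$$
$$R_j(x)\ge\min\Big\{x,\ P(p)+\tfrac45\big(x+\tfrac58-p\big)_+^2\Big\},\tag{7}$$
$$R_j(x)\ge\tfrac45x^2\qquad\text{if }x\le\tfrac58.\tag{8}$$
The left side of (6) is at least $\beta x-3/5$. So if (6) holds for all $j\le k$, then (5) gives
$$1-\beta\alpha\le\Gamma_k(\alpha)\le\beta(1-\alpha)_+\qquad(\alpha\ge0).\tag{9}$$
The induction relies on the next lemma, which is proved in the appendix.

**Lemma 4.** *If* (6)–(8) *hold for all $j\le k$, then*
$$\int_{3/8}^1\Gamma_k(\alpha)\,d\alpha\le\frac9{40}\qquad\text{and}\qquad\int_0^1\Gamma_k(\alpha)\,d\alpha\le\frac59.$$

**Lemma 5.** *The bounds* (6)–(9) *hold for all blocks.*

*Proof.* They hold for block 0. Suppose they hold for the blocks before $k$, and write $p=p_k$ and $R=R_k$. Let $G(z)=\Pr(S\le z)=\Gamma_{k-1}(1-z)$ for $z\in[0,1]$. By (9), $\beta z-3/5\le G(z)\le\beta z$. By (3), $S\ge U/\beta$. In particular, the retailer is active whenever $S\le p$.

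The offer is independent of $(S,U)$. An active retailer therefore places a fallback order with conditional probability $1-\min\{S,p\}=(1-p)+(p-S)_+$. The overall probability of a fallback order is
$$f(p)=\min\{1,\beta p\}(1-p)+\int_0^pG(z)\,dz.$$
Regard $f$ as a function on $[0,1]$, with $G$ fixed. On $[0,5/8]$ it is nondecreasing, because almost everywhere
$$f'(p)=\beta(1-2p)+G(p)\ge1-\beta p\ge0.$$
On $[5/8,1]$ the function $f+e$ is convex. Lemma 4 gives $f(5/8)\le3/8+9/40=3/5$ and $f(1)+e(1)\le5/9+2/45=3/5$. It follows that
$$f(p)+e(p)\le3/5\qquad(0\le p\le1).$$

The probability of acceptance, $R(p)$, equals $\beta p-f(p)$ if $p\le5/8$, and $\min\{p,1-f(p)+P(p)\}$ otherwise. In both cases $R(p)\ge\beta p-3/5$. Because $D_k$ has density 1 on $(0,p]$, we have $R(p)-(p-x)\le R(x)\le x$. This proves (6), and hence (9).

Let $R^\circ(x)$ be the contribution of Step 1 to $R(x)$. Given $S$, the events $A_k\le S$ and $D_k>p-x$ have probabilities $\min\{S,p\}$ and $x$. Both lie inside an event of probability $p$, so their intersection has probability at least $(\min\{S,p\}+x-p)_+$. Consequently,
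$$R^\circ(x)\ge\int_0^{\min\{1,\beta p\}}\Big(\frac u\beta+x-p\Big)_+du=\tfrac45\big(x+\min\{\tfrac58,p\}-p\big)_+^2.$$

Suppose that $p\le5/8$. Then this is (8). It also implies (7), because with $\Delta=5/8-p$ we have $\frac45(x+\Delta)^2-\frac45x^2\le\beta\Delta=-P(p)$.

Suppose that $p>5/8$. Then the retailer is always active, so Step 2 gives $R(x)=\min\{x,R^\circ(x)+P(p)\}$. This proves (7). With $\Delta=p-5/8$ and $x\le5/8$, we have
$$P(p)+\tfrac45(x-\Delta)_+^2\ge\tfrac65\Delta+\tfrac45x^2-\Delta\ge\tfrac45x^2,$$
so (8) follows from (7). ∎

**Lemma 6.** *The expected holding cost of the ideal policy is at most $\beta\mathcal H$.*

*Proof.* Fix a period $t$ in block $k$ and a threshold $h\ge0$, and put $a=F(t)-\pi_{k-1}$. Call a pair $\sigma$ *expensive* if $H^t(\sigma)>h$. We show that the current pair of the policy is expensive with probability at most $\beta$ times the $\nu_t$-measure of the expensive pairs. Integrating over $h$ and applying Lemma 3 then completes the proof.

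If $(0,0)$ is not expensive, then no pair is. Otherwise, let $l\le k$ be the largest index for which $(b_l,b_l)$ is expensive, and put $z=\pi_{l-1}+1-\pi_{k-1}$. By Lemma 1, all pairs from the blocks $j<l$ are expensive. These blocks contribute $(\pi_{l-1}-F(t)+1)_+=(z-a)_+$ to $\nu_t$. The current pair can be expensive in two ways.

*Case I: It belongs to an accepted offer of a block $j\ge l$.* If $j=k$, then $A_k\le a$. If $j<k$, then $S>a$, because a retailer with $S\le a$ is active and orders in block $k$ by period $t$. The inequality $S>a$ says that $\pi_{j-1}+D_j>F(t)-1$. In either case the outcome is one of those counted in $\nu_t$. So Case I has probability at most the measure that the blocks $j\ge l$ give to expensive pairs.

*Case II: It belongs to a visit to a block $j<l$, or is the fallback order of a block $j\le l$.* Suppose first that offer $k$ is accepted. Then $a<A_k\le\min\{p_k,z\}$. Indeed, if $l=k$, then $z=1$. If $l<k$, then there was no fallback order in block $k$, so $A_k\le S\le z$.

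If offer $k$ is not accepted, then $X_k\le\pi_{l-1}$. By (9), this has probability at most $\beta(z-p_k)_+$. Case II therefore has probability at most
$$(\min\{p_k,z\}-a)_++\beta(z-p_k)_+\le\beta(z-a)_+.$$
Adding the two cases proves the claim. ∎

**Theorem 1.** *The expected warehouse cost of Algorithm* 1 *is at most $(1+3\delta)Z_0$. Retailer $i$ has a sequential policy of expected cost at most*
$$K\sum_{j=1}^n\Big[\tfrac85p_j-e(p_j)+(m_j-p_j)\Big]+\tfrac85\mathcal H+5\delta Z_i.$$

*Proof.* By (2), a period $r\in I_j$ is chosen with probability at most $\hat y_r/(1-\delta)$. The periods $b_j$ cost at most $\delta Z_0$. This gives the first bound.

The retailer simulates the ideal policy. In block $j$ it tosses a coin that shows heads with probability $\lambda_j(*)$. On tails it draws its offer conditionally on the set $C$ chosen by the warehouse, and on heads it draws its offer conditionally on piece $*$. The offers are then independent and have the required distributions.

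On tails, the actions of the ideal policy can be carried out. On heads, an active retailer updates its mark as the ideal policy would, but places different orders. It orders in $b_j$, and in $b_{j+1}$ if $j<n$. It also draws a substitute plan conditionally on $C$ and places the orders of that plan's visit to block $j$.

By Lemma 1, the demands of block $j$ then cost no more than in the substitute plan. For later demands, $(b_{j+1},b_{j+1})$ is at least as cheap as any pair from block $j$. So the expected extra cost due to block $j$ is at most $2K\delta\beta p_j$, plus $\delta/(1-\delta)$ times the cost that $\hat x^i$ incurs in block $j$. These amounts sum to at most $5\delta Z_i$. The theorem now follows from (4) and Lemma 6. ∎

### 4.2. The Random Shift Algorithm with Backup Orders

Let $c=4/9$ and $\gamma=1/(1-c/2)=9/7$. In block $j$, *Algorithm* 2 draws an independent offset $\theta_j$ uniformly from $[0,c)$. It places warehouse orders in $b_j$ and in the periods of $I_j$ that are selected by the shift with step $c$ and offset $\theta_j$.

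We now measure the retailer's progress by $Y$. Block $j$ corresponds to the interval $(u_0,u_1]$, where $u_0=m_1+\dots+m_{j-1}$ and $u_1=u_0+m_j$. For $w\in(u_0,u_1]$, to *order at* $w$ means to order in the period $s$ with $Y(s-1)<w\le Y(s)$. Put
$$W(w)=\big(\hat y(0,s]-\theta_j\big)\bmod c.$$
This variable is uniform on $[0,c)$, and we write $\Lambda(z)=\Pr(W(w)\ge z)$ for real $z$. If $r$ is the latest warehouse order up to period $s$, then
$$\hat y(r,s]\le W(w).\tag{10}$$
An order at $w$ receives the mark $\max\{u_0,w-W(w)\}$. Let $X(u)$ be the largest mark of an order placed at a point $w\le u$, or 0 if there is none.

**The Policy.** On entering block $j$, the retailer takes a rank $U$ of $X(u_0)$. It orders at all *regular points*
$$u_0+(U+l)/\gamma\le u_1,\qquad l=0,1,\dots.$$
These points are independent of $\theta_j$. For each regular point $w$ such that
$$w>u_0+c/2\qquad\text{and}\qquad W(w)>\max\{c/2,\ w+1-u_1\},\tag{11}$$
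it also places a *backup order* at $w+c/2$. This point lies in the block, because (11) implies $w<u_1-1+c$.

**Lemma 7.** *The expected number of orders in block $j$ is at most $\frac97p_j+\frac{45}{28}e(p_j)+\frac{27}{14}(m_j-p_j)$.*

*Proof.* The expected number of regular points is $\gamma m_j$. Substituting $z=w+1-u_1$ in (11) shows that the expected number of backup orders is $B(m_j)$, where
$$B(m)=\gamma\int_{1+c/2-m}^\infty\min\{\tfrac12,\Lambda(z)\}\,dz.$$
For $p\le1$ we have $B(p)=\frac\gamma{2c}(p-\frac79)_+^2=\frac{45}{28}e(p)$. Moreover, $B(m_j)\le B(p_j)+\frac\gamma2(m_j-p_j)$. Adding the regular and backup orders gives the bound. ∎

**Lemma 8.** *For all $u\in[0,Y(T)]$ and $\zeta\ge0$, we have $\Pr(X(u)\le u-1+\zeta)\le\gamma\zeta$.*

*Proof.* The claim holds for $u=0$. Assume that it holds for the left endpoint $u_0$ of a block. Let $u\in(u_0,u_1]$ and $v=u-1+\zeta$.

Suppose first that $v<u_0$. If $X(u)\le v$, then there is no regular point in $(u_0,u]$. Together with (3), this gives
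$$u<u_0+U/\gamma\le X(u_0)+1\le u+\zeta.$$
This event has probability at most $\gamma\zeta$.

Now suppose that $v\ge u_0$. Let $w$ be the point of $u_0+(U+\mathbb Z)/\gamma$ in $(u-1/\gamma,u]$, and put $\omega=w-u+1$. Then $\omega$ has density $\gamma$ on $(c/2,1]$ and is independent of $\theta_j$. If $w>v$, then $w$ is regular, and $X(u)\le v$ requires $W(w)\ge w-v=\omega-\zeta$. If $w\le v$, then $\Lambda(\omega-\zeta)=1$. Hence
$$\Pr(X(u)\le v)\le\gamma\int_{c/2-\zeta}^\infty\Lambda(z)\,dz.\tag{12}$$
For $\zeta\ge c/2$, the right side equals $\gamma\zeta$.

For $\zeta<c/2$, consider the event that $\omega>c/2+\zeta$ and $W(w)>\omega$. It was counted in (12), and its probability is $\gamma\int_{c/2+\zeta}^\infty\Lambda$. On this event $w>v+c/2$ and (11) holds, so a backup order is placed at $w+c/2<u-1+3c/2<u$. Its mark exceeds $w-c/2>v$, so $X(u)>v$. Subtracting this event from (12) leaves
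$$\gamma\int_{c/2-\zeta}^{c/2+\zeta}\Big(1-\frac zc\Big)dz=\gamma\zeta.\qquad∎$$

**Theorem 2.** *The expected warehouse cost of Algorithm* 2 *is at most $(\frac94+\delta)Z_0$. Retailer $i$ has a sequential policy of expected cost at most*
$$K\sum_{j=1}^n\Big[\tfrac97p_j+\tfrac{45}{28}e(p_j)+\tfrac{27}{14}(m_j-p_j)\Big]+\tfrac97\mathcal H.$$

*Proof.* The warehouse bound follows from §3.1, and Lemma 7 bounds the retailer's ordering cost. The policy is sequential, because the retailer can draw $\theta_j$ from its conditional distribution given the warehouse orders of block $j$.

For the holding cost, fix $t$ and $h\ge0$, and again call $\sigma$ expensive if $H^t(\sigma)>h$. Let $\zeta$ be the probability that a plan drawn from $\hat x^i$ has an expensive current pair in period $t$. Consider any expensive pair $(r,s)$ with $s\le t$. By Lemma 1, a plan whose current pair is not expensive either has an order in $(s,t]$ or uses a warehouse period in $(r,s]$. By (1),
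$$1-\zeta\le Y(t)-Y(s)+\hat y(r,s].\tag{13}$$

Suppose that the policy pays more than $h$ for period $t$. Then $(0,0)$ is expensive, so (13) gives $0\le Y(t)-1+\zeta$. Take any order placed at a point $w\le Y(t)$, say in block $j$. Its pair $(r,s)$ has $s\le t$ and is expensive, and so is $(b_j,b_j)$. Applying (13) to these two pairs, and using (10), shows that both $w-W(w)$ and $u_0$ are at most $Y(t)-1+\zeta$.

Thus $X(Y(t))\le Y(t)-1+\zeta$, which by Lemma 8 has probability at most $\gamma\zeta$. Integrating over $h$ and summing over $t$ bounds the expected holding cost by $\gamma\mathcal H$. ∎

### 4.3. Combining Algorithms 1 and 2

**Theorem 3.** *There is a deterministic polynomial-time* 1.48*-approximation algorithm for the OWMR problem with time-dependent warehouse ordering costs, stationary retailer ordering costs, and holding costs that satisfy Properties* 1–3. *In particular, it applies to the OWMR problem and the JRP as defined by Levi et al.* (2008).

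*Proof.* Average the bounds of Theorems 1 and 2 with weights $45/73$ and $28/73$. Apart from the terms in $\delta$, the coefficients are as follows.

| Term | Algorithm 1 | Algorithm 2 | Average |
|---|---|---|---|
| $Z_0$ | $1$ | $9/4$ | $108/73$ |
| $Kp_j$ and $\mathcal H$ | $8/5$ | $9/7$ | $108/73$ |
| $K(m_j-p_j)$ | $1$ | $27/14$ | $99/73$ |
| $Ke(p_j)$ | $-1$ | $45/28$ | $0$ |

By Lemma 2, one of the two algorithms, together with its sequential policies, has expected cost at most
$$\Big(\frac{108}{73}+5\delta\Big)\sum_{i=0}^NZ_i\le1.48\,opt.$$

It remains to remove the randomness. In each algorithm, the warehouse orders of the blocks are drawn from independent distributions $\mu_1,\dots,\mu_n$ with explicitly known supports of polynomial size. Let $\Phi(\mu_1,\dots,\mu_n)$ be the expected warehouse cost plus the sum, over the retailers, of the least expected cost of a sequential policy.

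The value $\Phi$ can be computed in polynomial time by backward dynamic programming over the blocks. By independence, the state of a retailer on entering a block is just its current pair. For each state and each set in the support of $\mu_j$, the best orders in block $j$ are found by a shortest-path computation.

Suppose we draw a set from $\mu_j$ and replace $\mu_j$ by the point mass at that set. The expected value of $\Phi$ does not increase, because the retailers can ignore this advance information. Hence some set in the support does not increase $\Phi$, and we find one by enumeration. After this has been done for every block, $\Phi$ is the cost of an actual solution. We apply the procedure to both algorithms, keep the cheaper solution, and convert it to the original costs as in §2. ∎

## 5. Conclusions

We have lowered the worst-case guarantee for the OWMR problem from 1.8 to 1.48, and for the JRP from 1.791 to 1.48, under holding-cost assumptions that do not include the Monge property.

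The result concerns approximability and does not yield a practical method, because (P) has size $N\,T^{O(\delta^{-2})}$ with $\delta=10^{-4}$. Our analysis bounds the integrality gap of (P), and we make no claim about the smaller relaxation of Levi et al. (2008). Only Algorithm 1 uses the disjunctions in (P), and it would be useful to know whether a small LP can take their place.

We also have no example showing that 1.48 is tight. In the policy of §4.1, an active retailer places a fallback order whenever the offer is empty, even if its slack reaches beyond the block. A policy that avoids some of these orders may give a better constant.

## Appendix. Proof of Lemma 4

Write $\Gamma=\Gamma_k$. Choose $j\le k$ with $\pi_{j-1}\le\pi_k-5/8<\pi_j$, and put $\tau=\pi_k-\pi_j$, $p=p_j$, and $R=R_j$. Then $\tau<5/8\le\tau+p$. By (5), $\Gamma(\alpha)=0$ for $\alpha>\tau+p$.

**The First Estimate.** Suppose that $\tau\ge3/8$. The upper bound in (9) has integral $5/16$ over $[3/8,1]$. On $(\tau,\tau+3/8]$, equation (5) gives the better bound $1-\beta\tau$, which saves $\frac\beta2(\frac38)^2=9/80$. The integral is therefore at most $1/5$.

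Now suppose that $\tau<3/8$. Put $\eta=1-\tau-p\le3/8$ and $G(z)=\Gamma(1-z)$. We must bound $\int_0^{5/8}G$. We have $G(z)=0$ for $z<\eta$. For the other $z\in[0,5/8]$, (5) and (6) give
$$G(z)=\big(1-\beta\tau-R(1-\tau-z)\big)_+\le\big(z+\tfrac35\eta\big)_+.$$
If $\eta\le0$, the integral is at most $25/128<9/40$. If $\eta>0$, it is at most
$$\int_\eta^{5/8}\big(z+\tfrac35\eta\big)dz=\frac9{40}-\frac{11}{10}\Big(\eta-\frac18\Big)\Big(\eta-\frac{19}{88}\Big).\tag{14}$$
This suffices unless $1/8<\eta<19/88$. In that range (14) exceeds $9/40$ by at most $1/440$, and we recover the excess from (7).

Here $p<7/8$, so $e(p)<0.01$. With $w=z-\eta$, the bound (7) gives
$$G(z)\le\max\Big\{z,\ z+\tfrac35\eta-\big(\tfrac45w^2-\tfrac7{80}-e(p)\big)\Big\}.$$
For $0.35\le w\le0.45$, both $\frac35\eta$ and $\frac45w^2-\frac7{80}-e(p)$ are at least $0.56(w-0.35)$. So for these $w$, the integrand in (14) can be lowered by $0.56(w-0.35)$.

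If $5/8-\eta\ge0.45$, this saves $0.0028>1/440$. Otherwise it saves $0.28(0.275-\eta)^2$, and the integral is at most
$$\frac9{40}-\big(1.38\eta^2-0.529\eta+0.0508625\big).$$
The quadratic in parentheses has discriminant $0.279841-0.280761<0$, so it is positive. This proves the first estimate.

**The Second Estimate.** For $0\le x\le5/8$, let
$$g(x)=\max\{\tfrac45x^2,\ \beta x-\tfrac35\},\qquad\kappa(x)=\int_0^xg(z)\,dz.$$
The function $\kappa$ is increasing and convex, and
$$g(\tfrac12)=\tfrac15,\quad g(\tfrac58)=\tfrac25,\quad\kappa(\tfrac38)=\tfrac9{640},\quad\kappa(\tfrac12)=\tfrac1{30},\quad\kappa(\tfrac58)=\tfrac{17}{240}.$$

We claim that $\Gamma(\alpha)\le1-g(\alpha)$ for $0<\alpha\le\tau$. Write $\alpha=\tau'+x$ as in (5). Because $\beta\tau'+\frac45x^2\ge\frac45\alpha^2$, the bound (8) gives $\Gamma(\alpha)\le1-\frac45\alpha^2$. Together with (9), this proves the claim.

As $R$ is nondecreasing, there is an $\ell\in[0,p]$ with $\int_\tau^\infty\Gamma=\int_0^\ell(1-\beta\tau-R(x))\,dx$. Hence
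$$\int_0^1\Gamma\le\tau-\kappa(\tau)+\ell(1-\beta\tau)-\int_0^\ell R(x)\,dx.\tag{15}$$

*Case I: $\ell\le5/8$.* By (6) and (8), $R\ge g$ on $[0,\ell]$. So (15) is at most $5/8-E$, where
$$E=\beta\big(\tfrac58-\tau\big)\big(\tfrac58-\ell\big)+\kappa(\tau)+\kappa(\ell).$$
It suffices to show that $E\ge5/72$ on $[0,5/8]^2$. By symmetry, assume that $\ell\le\tau$.

- If $\ell\le3/8$, then $E\ge\frac25(\frac58-\tau)+\kappa(\tau)\ge\kappa(\frac58)=\frac{17}{240}$.
- If $3/8\le\ell\le1/2$, then $E\ge\frac15(\frac58-\tau)+\kappa(\tau)+\kappa(\frac38)$. This is minimized at $\tau=1/2$, where it equals $\frac7{120}+\frac9{640}$.
- If $\ell\ge1/2$, then bounding $\kappa$ by its tangent at $1/2$ gives $E\ge\frac{11}{120}+\beta(\tau-\frac12)(\ell-\frac12)\ge\frac{11}{120}$.

All three values exceed $5/72$.

*Case II: $\ell>5/8$.* Put $\xi=1-\ell$ and $b=\frac35\xi$. Because $p\ge\ell$ and $P$ is increasing, (6) and (7) give
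$$x-R(x)\le\min\{(x-P(\ell))_+,\ b\}.$$
We have $P(\ell)\ge0$ and $\ell-P(\ell)=b+\frac25+e(\ell)$. The integral of the right side over $[0,\ell]$ is therefore
$$\frac{b^2}2+b\Big(\frac25+e(\ell)\Big)\le\frac{b^2}2+\frac49b.$$
Also, $\tau+\ell(1-\beta\tau)\le\ell$. Thus (15) is at most
$$\ell-\frac{\ell^2}2+\frac{b^2}2+\frac49b=\frac12+\frac4{15}\xi-\frac8{25}\xi^2=\frac59-\frac8{25}\Big(\xi-\frac5{12}\Big)^2\le\frac59.\qquad∎$$
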